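# Optimal Inquiry for Stability under Complete, Grounded and Preferred Semantics Is PSPACE-Complete at Constant Bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an incomplete argumentation framework (IAF), uncertain arguments and attacks are investigated until the status of interest is stable. Relevance tells which of them may matter, but not which to ask about next. We determine the complexity of minimizing the worst-case number of questions needed to stabilize the verification status of a set of arguments. Under admissible and stable semantics, the optimum is the number of relevant elements. Under complete, grounded and preferred semantics, it is PSPACE-complete to decide whether even one relevant question can be saved. This holds for IAFs whose bandwidth is at most a large absolute constant. Such IAFs have bounded degree and treewidth, and stability and relevance can be decided on them in linear time. The underlying result is that evasiveness is PSPACE-complete for monotone CNF formulas in which every clause lies within a constant number of consecutive variables. For complete semantics and any fixed bandwidth, we also give a polynomial-time strategy within a factor $1+\varepsilon$ of the optimum, for every fixed $\varepsilon>0$.

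**Keywords:** Abstract argumentation · Incomplete knowledge · Inquiry · Evasiveness · Computational complexity

## 1 Introduction

An *abstract argumentation framework* (AF) [6] is a directed graph of arguments and attacks, and a semantics determines which sets of arguments are its extensions. An *incomplete argumentation framework* (IAF) [3] also contains arguments and attacks whose existence is not yet known. Each way of resolving these uncertainties gives an AF, called a *completion*.

A status is *stable* if it is the same in all completions [13]. The notion comes from argument-based inquiry [16], where an agent collects information by asking questions and may stop once no further answer can change its conclusion. To guide such an agent, Odekerken, Borg and Bex [14] introduced *relevance* for the justification status of an argument. Xiong and Zhang [20] studied relevance for the verification status of a set of arguments, and showed that it is tractable under admissible, stable and complete semantics.

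The aim behind this work is to know how uncertainties should be resolved in order to reach stability. Relevance answers this in part, by excluding the questions that can never matter. It does not choose among the others, although the answer to one relevant question can make another unnecessary. We study that choice. The *inquiry number* is the least number of adaptively chosen questions that guarantees stability, whatever the answers are.

The usual remedy for intractability in argumentation is to bound the treewidth of the framework [7]. We show that this remedy fails for inquiry, even under the much stronger restriction of bounded *bandwidth*, where the arguments lie on a line and attack only nearby arguments. Our contributions are as follows.

1. Under admissible and stable semantics, the inquiry number for verification equals the number of relevant elements. Every strategy that asks only relevant questions is therefore optimal (Proposition 2).
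2. Our main result is that, for a sufficiently large absolute constant $w$, the following problem is PSPACE-complete under complete, grounded and preferred semantics: given an IAF of bandwidth at most $w$ and a set of arguments, is the inquiry number smaller than the number of relevant elements (Theorem 2)? This follows from a hardness theorem for monotone CNF formulas with local clauses (Theorem 1).
3. In the same setting, it is PSPACE-hard to find an optimal next question. It is also PSPACE-hard to estimate the inquiry number within an additive error $n^{1-\varepsilon}$, where $n$ is the number of uncertain elements. Inquiry for credulous acceptance is PSPACE-complete under all five semantics on acyclic IAFs of sufficiently large constant bandwidth. On the positive side, inquiry for verification under complete semantics has an approximation scheme at every fixed bandwidth (Section 5).

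Section 2 recalls the background, and Section 3 defines inquiry and settles the tractable cases. Section 4 proves the main result, and Section 5 derives its consequences. Section 6 discusses related work, and Section 7 concludes.

## 2 Preliminaries

*Argumentation frameworks.* An AF is a finite directed graph $F=\langle\mathcal A,\mathcal R\rangle$. A set $S\subseteq\mathcal A$ is *conflict-free* if there is no attack between its members. It *defends* $a$ if it attacks every attacker of $a$. A conflict-free set is *admissible* ($\mathtt{ad}$) if it defends all its members, and *stable* ($\mathtt{st}$) if it attacks all other arguments. An admissible set is *complete* ($\mathtt{co}$) if it contains every argument that it defends. The least complete set is *grounded* ($\mathtt{gr}$), and the maximal admissible sets are *preferred* ($\mathtt{pr}$). We write $\sigma(F)$ for the set of $\sigma$-extensions. An acyclic AF has exactly one complete extension, which is also its only grounded, preferred and stable extension [6].

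**Definition 1 (IAF [3]).** An IAF is a tuple $I=\langle\mathcal A,\mathcal A^?,\mathcal R,\mathcal R^?\rangle$ of certain arguments, uncertain arguments, certain attacks and uncertain attacks. An assignment $x$ of truth values to $\mathcal A^?\cup\mathcal R^?$ determines a *completion* $F_x$. Its arguments are those that are certain or true. Its attacks are the certain or true attacks whose endpoints are both present.

For an uncertain element $e$, the IAF $I+e$ is obtained by making $e$ certain. The IAF $I-e$ is obtained by deleting $e$, together with its incident attacks if $e$ is an argument.

*Stability and relevance.* For $S\subseteq\mathcal A\cup\mathcal A^?$, the *verification function* $f^\sigma_{I,S}$ is true at $x$ iff $S\in\sigma(F_x)$. In particular, it is false if a member of $S$ is absent. The notions of [20] can be stated as follows. The status of $S$ is *stable* iff this function is constant. An uncertain element is *relevant*, meaning that its addition or its removal is relevant, iff the function depends on it. We write $\mathrm{rel}_\sigma(I,S)$ for the number of relevant elements.

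*Bandwidth.* An IAF has *bandwidth* at most $w$ if its arguments can be listed so that every certain or uncertain attack joins arguments at most $w$ positions apart. Each argument then has at most $2w$ other neighbours, and the pathwidth and treewidth are at most $w$. The five semantics are definable in monadic second-order logic (see [7]). So are stability and the relevance of a given element, by quantifying over sets of uncertain elements. By Courcelle's theorem [5], both can be decided in linear time at any fixed bandwidth.

*Boolean functions.* The *decision tree depth* $D(f)$ is the least $k$ such that some adaptive strategy determines the value of $f$ on every input by asking for at most $k$ variables. A function of $n$ variables is *evasive* if $D(f)=n$.

A *monotone CNF* is a set of clauses, each of which is a nonempty set of unnegated variables. An assignment falsifies it iff the set of false variables includes a clause. It has *span* at most $\ell$ if its variables are listed so that every clause lies within $\ell$ consecutive variables.

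Our reductions start from the PSPACE-complete problem of deciding the truth of a quantified Boolean formula (QBF) in prenex CNF [15].

## 3 Inquiry for Stability of Verification

### 3.1 Definitions for inquiry

A question asks whether one uncertain element exists. We count questions in the worst case, since an IAF provides no probabilities.

**Definition 2 (Inquiry number).** Let $\mathrm{inq}_\sigma(I,S)=0$ if the status of $S$ is stable. Otherwise let
$$\mathrm{inq}_\sigma(I,S)=1+\min_{e\in\mathcal A^?\cup\mathcal R^?}\max\{\mathrm{inq}_\sigma(I+e,S),\ \mathrm{inq}_\sigma(I-e,S)\}.$$
An element attaining the minimum is an *optimal question*.

When an argument is deleted, the verification function no longer depends on its incident attacks. Hence $\mathrm{inq}_\sigma(I,S)=D(f^\sigma_{I,S})$.

**Example 1.** Let $x_1,\dots,x_4$ be uncertain self-attacking arguments. Let $b_1,b_2,b_3$ be certain arguments, where $b_i$ is attacked by $x_i$ and $x_{i+1}$. The empty set is complete iff
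$$(x_1\vee x_2)\wedge(x_2\vee x_3)\wedge(x_3\vee x_4).$$
All four uncertain arguments are relevant, yet three questions suffice (compare [1, Example 2.10]). We first ask about $x_2$ and $x_3$. If both are absent, the status is settled. Otherwise $x_1$ or $x_4$ has become irrelevant. In contrast, starting with $x_1$ can cost four questions.

The decision problem is the following.

> **$\sigma$-INQUIRY**
>
> **Given:** An IAF $I$, a set $S$ of its arguments and an integer $k$.
>
> **Question:** Is $\mathrm{inq}_\sigma(I,S)\le k$?

### 3.2 Upper bounds and tractable cases

**Proposition 1.** For each of the five semantics, $\mathrm{inq}_\sigma(I,S)\le\mathrm{rel}_\sigma(I,S)$, and $\sigma$-INQUIRY is in PSPACE.

*Proof.* Asking about all relevant elements determines the status. The recursion of Definition 2 has linear depth, and stability can be tested in polynomial space by going through all completions and all sets of arguments. ∎

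**Proposition 2.** For $\sigma\in\{\mathtt{ad},\mathtt{st}\}$, we have $\mathrm{inq}_\sigma(I,S)=\mathrm{rel}_\sigma(I,S)$, and $\sigma$-INQUIRY is in P. The same holds for the other three semantics if $\mathcal R\cup\mathcal R^?$ is acyclic.

*Proof.* Write $x_a$ and $x_{ab}$ for the variables of the argument $a$ and the attack $(a,b)$. Read them as true for certain elements, and as false for pairs outside $\mathcal R\cup\mathcal R^?$. Then $f^{\mathtt{ad}}_{I,S}$ is
$$\bigwedge_{s\in S}x_s\ \wedge\bigwedge_{s,t\in S}\neg x_{st}\ \wedge\ \bigwedge_{b\notin S}\Big(\neg x_b\vee\bigvee_{s\in S}x_{sb}\vee\bigwedge_{s\in S}\neg x_{bs}\Big).$$
We obtain $f^{\mathtt{st}}_{I,S}$ by omitting the last disjunct. No variable occurs twice. Eliminating constants gives either a constant, in which case both numbers are $0$, or a constant-free formula in which each of $m\ge1$ variables occurs once.

Such a formula has depth $m$, by a standard argument (see [1, Proposition 3.3]). Answer each question so that the literal is neutral for the connective above it. This leaves a formula of the same kind in the remaining variables, which is not constant while any variable remains. Thus $m=\mathrm{inq}_\sigma(I,S)\le\mathrm{rel}_\sigma(I,S)\le m$, and $m$ is computable in polynomial time.

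In the acyclic case, the other three semantics agree with $\mathtt{st}$ on every completion. ∎

An irrelevant element stays irrelevant after further answers. In the cases of Proposition 2, every strategy that asks only relevant questions is therefore optimal.

## 4 Hardness of Inquiry at Constant Bandwidth

We reduce from QBF through two games between *Inquirer* (she) and *Responder* (he). Both games are finite and have perfect information, so exactly one player has a winning strategy, in which case we say that this player *wins*.

### 4.1 Scheduled games

In a structure of constant width, a clause cannot be connected to distant variables. We replace these connections by the order of play.

**Definition 3 (Scheduled game).** A *scheduled game* consists of:

- sites $1,\dots,N$, each owned by one of the players;
- a rooted tree on the sites, in which every site has at most two children; and
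- an automaton with a state set $M$, an initial state $s_0$, accepting states $M_+\subseteq M$ and maps $\delta_i:M\times\{0,1\}\to M$ for $1\le i\le N$.

In each round, Inquirer chooses an unplayed site that is the root or whose parent has been played. The owner of that site assigns it a bit. When all bits $b_1,\dots,b_N$ have been assigned, let $s_i=\delta_i(s_{i-1},b_i)$. Inquirer wins the play iff $s_N\in M_+$.

The game has *width* at most $d$ if $|M|\le d$ and the number of every non-root site differs from that of its parent by at most $d$.

**Lemma 1.** There are a constant $d$ and a polynomial-time map from QBFs to scheduled games of width at most $d$ such that the formula is true iff Inquirer wins.

*Proof.* Let $\Phi$ quantify $x_1,\dots,x_n$ in this order. We may assume that it has at least one clause and no empty clause.

*The sites.* The tree consists of three chains $X$, $A$ and $B$. The first sites of $A$ and $B$ are the children of the last site of $X$.

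- The chain $X$ has sites $x_1,\dots,x_n$, with root $x_1$. Inquirer owns the existential variables and Responder owns the universal ones.
- The chain $A$ has groups numbered $n,n-1,\dots,1$, in this order. Each group consists of a *selector* owned by Inquirer, a *step* owned by Responder and a step owned by Inquirer.
- The chain $B$ has one segment for each clause. The segment starts with a *clause selector* owned by Responder. For each literal of the clause, with variable $x_j$ say, it then has a *literal selector* owned by Inquirer, followed by $2j$ steps. These steps are owned alternately by Inquirer and Responder, starting with Inquirer.

*The winning condition.* The *selected index* $i$ is the number of the first group of $A$ whose selector has bit 1. The $2i$ steps in groups $i,\dots,1$ form the *ladder* of $A$. The *selected clause* is the first clause whose selector has bit 1. The *selected literal* is the first literal of that clause whose selector has bit 1, and its steps form the ladder of $B$. Steps outside the two ladders are ignored.

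Number the steps of each ladder from 1. Responder owns the odd steps on $A$ and the even steps on $B$. Call bit 1 on a ladder a *stop* and bit 0 a *pass*. The *outcome* of a ladder is $t\bmod4$ if its first stop is at step $t$, and $\infty$ if it has no stop.

Inquirer wins the play if no clause is selected. Otherwise she wins iff all of the following hold:

1. a literal and an index $i$ are selected;
2. the bit of $x_i$ is 1 if the selected literal is positive, and 0 if it is negative;
3. the two ladders have the same outcome.

The condition does not require $x_i$ to be the variable of the selected literal. Responder will enforce this himself.

*The width.* Let column $k$ consist of $x_{n+1-k}$, then group $n+1-k$ of $A$, then the $k$-th site of $B$, omitting those that do not exist. Number the sites column by column. A column has at most five sites, and each tree edge joins equal or adjacent columns.

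The automaton meets the sites of $A$ and of $B$ in their chain order, and it reads $x_j$ just before group $j$. It stores the last bit read from $X$. For each of $A$ and $B$, it also stores the stage of the selection, the selected bit or sign, a step counter modulo 4 and the outcome. The role of each site, including whether it ends a segment or the steps of a literal, is built into the transition map of that site. Thus a constant number of states suffices.

*Suppose that $\Phi$ is true.* Inquirer plays $X$ so that all clauses are satisfied, and then advances along $B$. If Responder selects a clause, she selects a true literal in it, with variable $x_j$ say. She then advances along $A$ and selects the index $j$. The two ladders have equal length. For $t=1,\dots,2j$, she lets Responder play his step $t$ and copies his bit to her step $t$ on the other ladder. The outcomes agree, so she wins.

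*Suppose that $\Phi$ is false.* Responder plays $X$ so that some clause is false, and he selects that clause. On the ladders he uses the following rules, where a ladder not yet selected counts as unfinished with no steps played.

- While nobody has stopped, he passes at step $t$ if the other ladder is unfinished and exactly $t-1$ of its steps have been played. Otherwise he stops.
- If the first stop of the play is Inquirer's, he passes from then on.
- If the first stop is his own, he stops at all his later steps.

Consider a play that satisfies conditions 1 and 2, and let $x_j$ be the variable of the selected literal. This literal is false, so $i\ne j$. The lengths of the ladders therefore differ by at least 2. We show that condition 3 fails.

On the longer ladder, Responder owns a step whose number exceeds the length of the shorter ladder. The first rule does not let him pass there. Hence some stop occurs. Let the first stop of the play be at step $t$.

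If this stop is Inquirer's, then all steps congruent to $t$ modulo 4 on the other ladder are Responder's. He passes at them, so the outcomes differ.

Suppose that the stop is Responder's. Each of his earlier passes at a step $t'\ge2$ came after step $t'-1$ of the other ladder, which is also his. So the steps at which he has passed have numbers $1,\dots,k$ for some $k\ge0$. If $t\ge3$, he has passed at step $t-2$ of the current ladder. Thus $t\in\{k+1,k+2\}$.

- Let $t=k+1$. On the other ladder, at least $k$ steps have been played, but not step $k+2$. Since he did not pass, that ladder is finished or has had $k+1$ steps played. He stops at its step $k+2$ if there is one. Its outcome is therefore $\infty$ or $(k+2)\bmod4$.
- Let $t=k+2$. On the other ladder, at least $k-1$ steps have been played, but not step $k+1$. He stops at that step if there is one. Its outcome is therefore $\infty$, $k\bmod4$ or $(k+1)\bmod4$.

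In both cases the outcome differs from $t\bmod4$, so Responder wins. ∎

**Example 2.** Suppose that the ladder of $A$ has four steps and that of $B$ has two. If Inquirer copies two passes, the ladder of $B$ ends with outcome $\infty$, and Responder stops at step 3 of $A$. If she instead calls for step 3 of $A$ before step 2 of $B$, he stops at both. She has to advance the ladders together, which exposes their different lengths.

### 4.2 Challenge games

An inquiry has no prescribed order and no automaton to judge it. We next replace both by local constraints.

**Definition 4 (Challenge game).** Let $C$ and $Y$ be nonempty finite sets of *challenges* and *replies*, with $|C|\ge2$. Call the elements of $C\times Y$ *letters*. A *challenge game* consists of a list of sites and a set of *forbidden patterns*. Each pattern assigns letters to a set of at least two sites.

In each round, Inquirer *opens* any unopened site with a challenge $c$, and Responder gives a reply $y$. The site receives the letter $(c,y)$. When all sites are open, Inquirer wins the play iff a forbidden pattern occurs. The game has *span* at most $\ell$ if every pattern lies within $\ell$ consecutive sites.

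**Lemma 2.** For every $d$, there are fixed sets $C,Y$ and a polynomial-time map from scheduled games of width at most $d$ to challenge games over $C,Y$ of span at most $2d+2$ that preserves the winner.

*Proof.* We may assume that $M=\{1,\dots,d\}$. Use the sites $1,1',2,2',\dots,N,N'$, in this order. Site $i$ keeps its parent from the scheduled game. The parents of $i'$ are $i$ and, if $i>1$, $(i-1)'$. Every site has at most two parents and three children.

A reply consists of a bit, a *password* in $\{0,1,2,3\}$ and a state in $M\cup\{\bot\}$. A challenge consists of a bit and two *guesses* in $\{0,1,2,3\}$, one for the password of each parent. Unused components are ignored. At the end of a play, a site is *faulty* if one of its guesses differs from the password of the corresponding parent.

Let $b_i$ be the bit given at site $i$ by the player who owns $i$ in the scheduled game. For $i\ge1$, let $s_i$ now denote the state in the reply at $i'$. The forbidden patterns are the violations of the following conditions.

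- **(a$_i$)** If $i$ or $i'$ is faulty, or $s_{i-1}=\bot$, then $s_i=\bot$. Otherwise $s_i=\delta_i(s_{i-1},b_i)$.
- **(b)** $s_N\notin M_+$.

Condition (a$_i$) concerns $i$, $i'$ and their parents. We regard (b) as a condition on $N$ and $N'$. The span is at most $2d+2$.

Suppose that Inquirer wins the scheduled game. She opens the unprimed sites according to her strategy, and then opens $1',\dots,N'$. Parents are always opened first, so she can make every guess correct. If all conditions (a$_i$) hold, then $s_N$ is the final state of the automaton, and (b) fails. Hence she wins.

For the converse, call a site *premature* if it is opened before one of its parents. Responder uses two rules.

- At every site, he chooses a password different from all guesses already made about it. There are at most three such guesses. Consequently, every premature site ends up faulty.
- At $i'$, he gives the state $\bot$ if $i'$ or $i$ is premature. Otherwise all other sites in (a$_i$) are already open, and he gives the state that (a$_i$) requires.

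All conditions (a$_i$) then hold at the end. If any site is premature, then $s_N=\bot$ and he wins, regardless of the bits.

As long as no site is premature, the unprimed sites are opened in an order allowed in the scheduled game. If Responder wins that game, he chooses his bits by his winning strategy. In a play with no premature site, $s_N$ is then either $\bot$ or a non-accepting final state, so he wins again. ∎

### 4.3 From games to monotone formulas

In an inquiry, Inquirer assigns no values. We encode her challenge by the variable of a site that she asks about first.

**Lemma 3.** Fix $C,Y$. There are a constant $v$ and a polynomial-time map from challenge games over $C,Y$ of any fixed span $\ell$ to monotone CNFs of span at most $\ell v$ such that Responder wins iff the CNF is evasive. The CNF depends on all its variables.

*Proof.* Let $q=2|C||Y|+1$, and fix a bijection $h:C\times\{1,2\}\times Y\to\mathbb Z_q\setminus\{0\}$. Every site has its own copy of the variables
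$$V=C\times\{1,2\}\times\mathbb Z_q$$
and one further variable $z$, its *guard*. Let $V_c$ be the part of $V$ with first coordinate $c$. For $p=(c,k,a)\in V$ and $y\in Y$, define the *code*
$$U(p,y)=\{(c',1,a+1),\ (c',2,a+h(c,k,y))\ :\ c'\in C\}.$$
Its *letter* is $(c,y)$ and its *spare* is $p$. The pair $(a+1,\,a+h(c,k,y))$ determines $(p,y)$, and neither of its entries equals $a$. This gives two properties.

- **(P1)** A code does not contain its spare.
- **(P2)** Every code has exactly two variables in each part $V_c$, and distinct codes have different intersections with each part. In particular, a code has at least two variables outside any other code.

The formula has two kinds of clauses.

- *Local clauses.* For each site and each of its codes $U$, with spare $p$, take the clauses $U\cup\{o\}$ for all $o\in(V\cup\{z\})\setminus(U\cup\{p\})$.
- *Pattern clauses.* For each forbidden pattern, choose at each of its sites a code with the prescribed letter, and take the union of these codes. Do this for every possible choice.

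Listing the variables site by site gives span at most $\ell v$, where $v=|V|+1$.

Local clauses have $2|C|+1$ variables, and pattern clauses have at least $4|C|$. Hence local clauses are minimal under inclusion. Every variable lies in a local clause, as one sees by taking a code of which it is not the spare. A monotone CNF depends on every variable of a minimal clause, so our formula depends on all its variables.

Below, $T$ denotes the set of variables that have been answered false.

*Suppose that Inquirer wins.* We show that she always reaches a position in which some unasked variable cannot affect the value. She can then finish without asking about it.

When her strategy opens a site with challenge $c$, she asks about all variables in the part $V_c$ of that site. There are two cases.

1. $T\cap V_c=U\cap V_c$ for a code $U$ whose spare $p$ is outside $V_c$. By (P1) and the definition of the clauses, every clause containing $p$ includes a code $U'\ne U$ of this site. By (P2), some variable of $U'\cap V_c$ has been answered true. Thus all clauses containing $p$ are satisfied, and she saves $p$.
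2. Otherwise she asks about the rest of $V$. If $T\cap V$ includes no code, all clauses containing the guard are satisfied. If it includes a local clause, the formula is false. In both situations she saves the guard. In the remaining situation,
$$U\subseteq T\cap V\subseteq U\cup\{p\}$$
for a code $U$ with spare $p$. Since case 1 does not apply, $p\in V_c$. So $U$ has a letter $(c,y)$, and she continues the game with $y$ as Responder's reply.

If she obtains a reply at every site, the letters contain a forbidden pattern. The corresponding pattern clause is false, and she saves all guards. Hence the formula is not evasive.

*Suppose that Responder wins.* We describe how he answers when all variables are asked in an arbitrary adaptive order. Consider one site. If its guard is asked before every variable of $V$, he answers true.

Let $p\in V_c$ be the first variable of $V$ to be asked. He treats this question as opening the site with challenge $c$, and takes the reply $y$ given by his winning strategy. He answers that $p$ is true, and sets
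$$U=U(p,y),\qquad O=(V\cup\{z\})\setminus(U\cup\{p\}).$$
At this point no variable of $U$ has been asked. Some variable of $O$ is also unasked, because $|O|\ge2$.

From now on he answers false on $U$ and true on $O$, with one exception. If the last variable $o$ of $O$ is asked while some variable of $U$ is still unasked, he answers that $o$ is false. He then answers true for the variable $u$ of $U$ that is asked last.

The false variables of the site finally form $U$ or, in the exceptional case, $(U\setminus\{u\})\cup\{o\}$. This set is too small to include a local clause. By (P2), it includes no code other than $U$. The letters of the chosen codes contain no forbidden pattern, so no pattern clause is false either. The final assignment therefore satisfies the formula.

In each site, the variable asked last is a member of $O$ in the ordinary case and is $u$ in the exceptional case. It is answered true, and changing it to false falsifies a local clause. This applies in particular to the variable asked last overall. The value of the formula is thus undetermined until the last question, and the formula is evasive. ∎

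Lemmas 1–3 map a QBF $\Phi$ to a monotone CNF $\psi_\Phi$ of constant span that is evasive iff $\Phi$ is false. PSPACE is closed under complement, and depth is computable in polynomial space as in Proposition 1. We obtain the following.

**Theorem 1.** There is a constant $\ell$ such that deciding evasiveness is PSPACE-complete for monotone CNFs of span at most $\ell$ that depend on all their variables.

### 4.4 Complexity of inquiry

**Theorem 2.** There is a constant $w$ such that, for each $\sigma\in\{\mathtt{co},\mathtt{gr},\mathtt{pr}\}$, $\sigma$-INQUIRY is PSPACE-complete on IAFs of bandwidth at most $w$. Hardness holds even if $S=\emptyset$, there are no uncertain attacks, all $n$ uncertain arguments are relevant, and $k=n-1$.

*Proof.* Membership follows from Proposition 1. Given a formula $\psi$ as in Theorem 1, build an IAF $I_\psi$ as in Example 1. Every variable is an uncertain argument that attacks itself. Every clause $\gamma$ gives a certain argument $b_\gamma$, attacked by the variables of $\gamma$. All attacks are certain.

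If an assignment falsifies a clause $\gamma$, then $b_\gamma$ is unattacked in the completion. The empty set is then neither complete, grounded nor preferred.

If the assignment satisfies $\psi$, then every argument of the completion is attacked, so the empty set is complete and grounded. No variable argument belongs to a conflict-free set. No $b_\gamma$ can be defended by a conflict-free set, because it has an attacker that is attacked only by itself. Hence the empty set is the only admissible set, and it is preferred.

Thus $f^\sigma_{I_\psi,\emptyset}=\psi$. All $n$ uncertain arguments are relevant, and $\mathrm{inq}_\sigma(I_\psi,\emptyset)\le n-1$ iff $\psi$ is not evasive.

List the variables in their given order, and follow each by the arguments of the clauses that start at it. At most $2^{\ell-1}$ clauses start at any variable, so the bandwidth is at most $w=\ell(2^{\ell-1}+1)$. ∎

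The only cycles in $I_\psi$ are self-attacks. By Proposition 2, the problem is tractable when there are no cycles at all.

## 5 Strategies, Approximation and Acceptance

### 5.1 Finding the next question

An agent could conceivably ask optimally without computing the inquiry number. This is hard as well.

**Corollary 1.** For $\sigma\in\{\mathtt{co},\mathtt{gr},\mathtt{pr}\}$ and the constant $w$ of Theorem 2, finding an optimal question in IAFs of bandwidth at most $w$ is PSPACE-hard under polynomial-time Turing reductions.

*Proof.* Given a QBF $\Psi$, put
$$\exists x_1\,\big((x_1\wedge\Psi)\vee(\neg x_1\wedge\neg\Psi)\big)$$
into prenex CNF, keeping the fresh variable $x_1$ first. The resulting formula $\Phi$ is true, and the only winning value of $x_1$ is the truth value of $\Psi$.

Starting with $I_{\psi_\Phi}$ and $S=\emptyset$, request optimal questions, and answer true as long as they concern guards. These answers do not make the formula constant or increase the bandwidth. So we eventually obtain a question about a variable in a part $V_c$ of some site.

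Opening that site with challenge $c$ must be a winning first move for Inquirer. Otherwise the answers in the proof of Lemma 3 would force all variables to be asked, whereas optimal questions save at least one.

By the proof of Lemma 2, opening a site prematurely loses, so the site is the root $x_1$. By the proofs of Lemmas 1 and 2, a bit that makes the rest of $\Phi$ false also loses. Hence the bit in $c$ is the truth value of $\Psi$. ∎

### 5.2 Approximation

We use the following standard fact.

**Lemma 4.** If $f$ and $g$ are satisfiable functions of disjoint sets of variables, then $D(f\wedge g)=D(f)+D(g)$.

*Proof.* The upper bound is immediate. For the lower bound we use induction on the number of variables, the case of two constant functions being trivial. Suppose that an optimal strategy first asks about a variable of $f$. Some answer leaves a satisfiable restriction $f'$ with $D(f')\ge D(f)-1$. Indeed, if $D(f)\ge2$, take a restriction of larger depth, which is not constant. Otherwise take any satisfiable restriction. Then $D(f\wedge g)\ge1+D(f'\wedge g)\ge D(f)+D(g)$. ∎

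**Proposition 3.** Fix $0<\varepsilon<1$.

1. For $\sigma\in\{\mathtt{co},\mathtt{gr},\mathtt{pr}\}$ and the bandwidth bound of Theorem 2, it is PSPACE-hard to estimate $\mathrm{inq}_\sigma(I,S)$ within an additive error $n^{1-\varepsilon}$, where $n$ is the number of uncertain elements.
2. For every fixed $\beta\ge1$, given an ordering of the arguments of bandwidth at most $\beta$, a polynomial-time strategy reaches stability under complete semantics with at most $(1+\varepsilon)\,\mathrm{inq}_{\mathtt{co}}(I,S)$ questions.

*Proof.* 1. Let $\psi_\Phi$ have $N$ variables. Take the conjunction of $r=\lceil(3N)^{1/\varepsilon}\rceil$ disjoint copies, which has the same span. By Lemma 4, its depth is $rN$ if $\Phi$ is false and at most $rN-r$ if $\Phi$ is true. Since $(rN)^{1-\varepsilon}<r/2$, an estimate for the corresponding IAF distinguishes the two cases.

2. Stability can be tested in polynomial time [3, 8], so assume that the status is not stable. The verification function is a conjunction of one condition for each argument $a$. If $a\in S$, then $a$ must be present, not attacked by $S$, and defended by $S$. If $a\notin S$, then $a$ must be absent or not defended by $S$.

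The condition for $a$ involves only arguments within $2\beta$ positions of $a$ and attacks between them. Hence there is a constant $K$, depending only on $\beta$, such that each condition has at most $K$ variables and each variable occurs in at most $K$ conditions.

Discard the conditions that are always true, and list the remaining $m$ conditions in the order of their arguments. On a satisfying assignment, every strategy must ask about a variable of each of them. Therefore $\mathrm{inq}_{\mathtt{co}}(I,S)\ge m/K$.

Cut the list into blocks of $L=\lceil4\beta K^2/\varepsilon\rceil$ conditions, allowing the last block to be shorter. In every block but the last, ask about all variables of its last $4\beta$ conditions. The number of these questions is at most
$$4\beta Km/L\le\varepsilon\,\mathrm{inq}_{\mathtt{co}}(I,S).$$
Conditions more than $4\beta$ places apart share no variable. So the blocks now have disjoint sets of at most $KL$ unasked variables each. If a block is unsatisfiable, stop. Otherwise evaluate the blocks by optimal strategies, found by exhaustive search. By Lemma 4, the number of further questions is at most the depth of the restricted verification function, which is at most $\mathrm{inq}_{\mathtt{co}}(I,S)$. ∎

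### 5.3 Inquiry for acceptance of an argument

An argument is *credulously* accepted if it belongs to some extension, and *sceptically* accepted if it belongs to all extensions. Definition 2 applies to either status in place of the verification status. Here acyclicity does not help.

**Corollary 2.** There is a constant $w'$ such that the following problem is PSPACE-complete on acyclic IAFs of bandwidth at most $w'$: can the acceptance status of a given certain argument be made stable with at most $k$ questions? This holds for credulous acceptance under all five semantics, and for sceptical acceptance under all of them except $\mathtt{ad}$.

*Proof.* Membership is shown as in Proposition 1. For hardness, delete the self-attacks from $I_\psi$, and let $b_1,\dots,b_m$ be its clause arguments in their listed order. Insert certain arguments $a_j,\bar a_j$ directly after $b_j$. Add the certain attacks $(b_j,a_j)$ and $(a_j,\bar a_j)$, and also $(\bar a_j,a_{j+1})$ for $j<m$.

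The IAF is acyclic. Every variable occurs in a clause, so among any $\ell$ consecutive variables one starts a clause. Consecutive clause arguments are therefore a bounded distance apart, and the bandwidth is bounded by a constant.

In the unique complete extension of a completion, $b_j$ is accepted iff its clause is false. By induction, $a_j$ is accepted iff the first $j$ clauses are true. Each of the stated acceptance conditions for $a_m$ thus coincides with $\psi$, and Theorem 1 applies. ∎

## 6 Related Work and Discussion

Stability of verification amounts to the possible and necessary verification problems of [3, 8]. Relevance was studied for justification in [14] and for verification in [20]. Table 1 compares the bounds of [20] with ours. Complete semantics shows the widest separation: relevance is tractable on all IAFs, while choosing optimally among relevant questions is PSPACE-hard at constant bandwidth.

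**Table 1.** Complexity of relevance and inquiry. Every PSPACE-hardness entry holds at a sufficiently large constant bandwidth.

| $\sigma$ | Relevance for verification [20] | Inquiry for verification | Inquiry for credulous acceptance |
|---|---|---|---|
| $\mathtt{ad}$ | P | P | PSPACE-complete |
| $\mathtt{st}$ | P | P | PSPACE-complete |
| $\mathtt{co}$ | P | PSPACE-complete | PSPACE-complete |
| $\mathtt{gr}$ | in NP | PSPACE-complete | PSPACE-complete |
| $\mathtt{pr}$ | $\Sigma_2^p$-complete | PSPACE-complete | PSPACE-complete |

The closest results concern decision trees. Loff and Milovanov [12] proved that computing the depth of a function given by an unrestricted circuit is PSPACE-hard. Amarilli and Amsterdamer [1] proved coNP-hardness for general CNFs and DNFs. They left open the hardness of evasiveness and the monotone case, and gave a polynomial-time evasiveness test for monotone 2-DNFs whose graph is a forest. Theorem 1 and its dual cover both open cases, but their main content is that hardness persists at constant span. We know of no earlier hardness result for decision tree depth under a constant width bound.

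A CNF of span $\ell$ has an ordered binary decision diagram of width at most $2^\ell+1$, so Theorem 1 also applies to such diagrams of constant width. In the language of Kahn, Saks and Sturtevant [11], it concerns simplicial complexes whose minimal non-faces each lie in a short interval of vertices.

Other problems are known to be PSPACE-complete at bounded width, for different reasons. Wrochna's results on reconfiguration [18] allow exponentially long sequences of moves, whereas an inquiry asks each question at most once. Atserias and Oliva [2] showed that QBF is PSPACE-complete at bounded pathwidth. There the quantifier prefix is additional input that does not count towards the width. In our setting the order of play must itself be enforced by local constraints.

The ladders of Lemma 1 adapt two known ideas. One is the copycat strategy of game semantics [4]. The other is Whitman's theorem that the free lattice on three generators contains a free lattice on infinitely many generators [17]. Under Joyal's reading of lattice terms as games [10], this says that games with a fixed finite set of outcomes can have infinitely many distinguishable behaviours. Our proof does not rely on these results.

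If probabilities are available, one can minimize expected cost instead. This is the setting of stochastic Boolean function evaluation [9, 21], and our results make no claim about it.

## 7 Conclusions

We have classified the complexity of worst-case optimal inquiry for stability of verification under five semantics. Relevance is an optimal guide under admissible and stable semantics. Under complete, grounded and preferred semantics, optimal inquiry is PSPACE-complete even at constant bandwidth. Unless P = PSPACE, it therefore has no algorithm that is polynomial for every fixed treewidth and degree.

Our bandwidth constant is large, and we have not tried to reduce it. The complexity on trees and at other small widths remains open. It is also open whether the approximation scheme extends to grounded and preferred semantics, and how hard inquiry is for stability of the whole set of extensions [19].
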